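\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A short proof that fast pivoting computes\\ Whittle's restless bandit index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ni\~no-Mora showed that an $n$-state semi-Markov restless bandit satisfying his PCL-indexability conditions has a Whittle index, and that a fast-pivoting algorithm computes it in $(2/3)n^3+O(n^2)$ arithmetic operations after initialization. His argument rests on partial conservation laws and the parametric simplex method. This paper proves both statements directly from the dynamic programming equations, each in under half a page. Indexability follows by joining $n+1$ decreasing affine functions into one. The algorithm is Gaussian elimination on a single linear system that every stationary policy satisfies. No linear program, conservation law or matrix-inverse update is needed, and the same arguments cover the average criterion. We also show that the result requires a proviso on tie-breaking, which is unnecessary for the usual families of policies.
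\end{abstract}

\section{Introduction}
\label{s:intro}

A \emph{restless bandit}, or \emph{project}, is a semi-Markov decision process with two actions, active ($a=1$) and passive ($a=0$). Here its state space $\N$ has $n$ elements. The project earns rewards and uses a resource, both discounted at rate $\alpha>0$. If each unit of resource costs $\lambda\in\mathbb{R}$, the \emph{$\lambda$-price problem} is to maximize the expected discounted net reward from every initial state. The project is \emph{indexable} if each state $i$ has a critical price $\lambda_i^*$, its \emph{Whittle index}~\cite{whittle}, below which the active action is the better one and above which the passive action is.

The main result of Ni\~no-Mora~\cite{fp} concerns projects that are \emph{PCL-indexable}, a condition named after partial conservation laws. It has two parts. First, such a project is indexable, and an adaptive-greedy scheme yields its index (\cite{fp}, Theorem~1). This part is quoted there from~\cite{nm01,nm02,nm06}. Second, a \emph{fast-pivoting} algorithm carries out the scheme with a loop of $(2/3)n^3+O(n^2)$ operations (\cite{fp}, Algorithm~5 and Proposition~1).

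This paper gives a short proof of both parts, stated below as Theorems~\ref{t:index} and~\ref{t:fp}. We keep the generality of~\cite{fp}: semi-Markov dynamics, general resource consumption, any admissible family of active sets, and both versions of the scheme. The only results we take as known are the textbook evaluation and optimality equations.

The proof works with the residuals $x$ and $y$ of the passive and active evaluation equations. Their sum is the marginal value of the active action. Along the policies that the scheme visits, this sum is a continuous decreasing function of the price, which gives the first part. The residuals also satisfy a linear system that does not depend on the policy, and eliminating its unknowns one at a time gives the second.

\subsection*{Structure of the Paper}
Section~\ref{s:lit} discusses earlier work. Section~\ref{s:review} gives the definitions and states the indexability theorem, which Section~\ref{s:index} proves. Section~\ref{s:fp} treats the fast-pivoting algorithm, and Section~\ref{s:avg} the average criterion. Section~\ref{s:disc} compares the proof with earlier ones and gives an example on ties. Section~\ref{s:concl} sums up.

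\section{Review of Related Literature}
\label{s:lit}

The indexability theorem is due to Ni\~no-Mora~\cite{nm01,nm02,nm06}, who derived it from conservation laws for occupation measures. His later proof for several actions~\cite{gear} follows the same route. Fast pivoting first appeared for the Gittins index of non-restless projects~\cite{nm07}. In that case the index can also be computed by state elimination (Sonin~\cite{sonin}) or by elementary row operations (Denardo, Feinberg and Rothblum~\cite{dfr}). Section~\ref{s:fp} takes the same view of the restless case.

The closest work to ours is that of Gast, Gaujal and Khun~\cite{ggk}, which refines an algorithm of Akbarzadeh and Mahajan~\cite{am}. For discrete-time projects with unit resource use, they follow the optimal policy as the price varies, test indexability along the way, and obtain a $(2/3)n^3+O(n^2)$ loop for the index from the Sherman--Morrison formula. They also cover indexable projects outside the PCL class and give a subcubic algorithm. We address neither of these.

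Several ingredients below are known. That switching the action in a state of indifference changes no value appears, for optimal policies, in (\cite{ggk}, Lemma~2(ii)). An equivalent recursion is equation~(14) of~\cite{gear}, and an integrated form of it is a hypothesis of the real-state verification theorem in~\cite{nm26}. A strictly decreasing marginal value is called \emph{strong indexability} in~\cite{neurwin}, and a remark in (\cite{ggk}, Section~3.2) uses the fact that PCL-indexable projects have decreasing marginal values. Using the two residuals as variables is the standard way to write a two-action problem as a linear complementarity problem; see~\cite{js}, and~\cite{cps} for pivoting in such problems. What we contribute is a direct proof of the whole result from these ingredients.

\section{Review of Whittle Indexation and PCL-Indexability}
\label{s:review}

\subsection{The Discrete-Stage Model and Indexability}

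Choosing action $a$ in state $i$ starts a stage of random length $\tau>0$. Let $r_i^a$ and $q_i^a$ be the expected discounted reward and resource use over that stage, and let $\psi_{ij}^a$ be the expectation of $e^{-\alpha\tau}1_{\{\text{next state is }j\}}$. The matrices $\Psi^a=(\psi_{ij}^a)$ are nonnegative, with row sums less than one. Vectors are columns, inequalities between them are componentwise, and $c^a\triangleq r^a-\lambda q^a$.

We identify a set $S\subseteq\N$ with the stationary policy that is active exactly on $S$. We use two standard facts (\cite{put}, Ch.~11). The value $V^S(\lambda)$ of policy $S$ is the unique solution $v$ of the \emph{evaluation equations}
\begin{equation}
\label{e:eval}
v_i=(c^1+\Psi^1v)_i\quad(i\in S),\qquad v_i=(c^0+\Psi^0v)_i\quad(i\notin S).
\end{equation}
The optimal value $V^*(\lambda)$, over all history-dependent randomized policies, is the unique solution of the \emph{optimality equations}
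\begin{equation}
\label{e:opt}
v_i=\max_{a\in\{0,1\}}(c^a+\Psi^av)_i\quad(i\in\N).
\end{equation}
The marginal value of the active action is $\Delta(\lambda)\triangleq c^1-c^0+(\Psi^1-\Psi^0)V^*(\lambda)$.

\begin{definition}
The project is \emph{indexable}, with \emph{Whittle index} $(\lambda_i^*)_{i\in\N}$, if
\begin{equation}
\label{e:sign}
\sgn\Delta_i(\lambda)=\sgn(\lambda_i^*-\lambda)\qquad(i\in\N,\ \lambda\in\mathbb{R}).
\end{equation}
Given $\F\subseteq2^{\N}$, it is \emph{$\F$-indexable} if, moreover, some $S\in\F$ is optimal at each price.
\end{definition}

\subsection{PCL-Indexability and the Adaptive-Greedy Algorithms}

By \eqref{e:eval}, $V^S(\lambda)$ is affine in $\lambda$. We can therefore define the \emph{marginal reward} and \emph{marginal resource} metrics $f^S$ and $g^S$ by
\[
d^S(\lambda)\triangleq c^1-c^0+(\Psi^1-\Psi^0)V^S(\lambda)=f^S-\lambda g^S.
\]
When $g_i^S\neq0$, we write $\lambda_i^S\triangleq f_i^S/g_i^S$ for the unique zero of $d_i^S$.

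Fix a nonempty family $\F\subseteq2^{\N}$. For $S\in\F$, let
\[
\partial^{\rm out}S\triangleq\{j\notin S\colon S\cup\{j\}\in\F\},\qquad
\partial^{\rm in}S\triangleq\{j\in S\colon S\setminus\{j\}\in\F\}.
\]
As in~\cite{fp}, we assume that the first set is nonempty unless $S=\N$, and the second unless $S=\emptyset$. In particular $\emptyset,\N\in\F$. Each of the two adaptive-greedy algorithms takes $n$ steps.
\begin{itemize}
\item \emph{Top-down} (TD) starts at $S=\emptyset$. A step picks $j\in\partial^{\rm out}S$ maximizing $\lambda_j^S$, outputs this value for state $j$, and adds $j$ to $S$.
\item \emph{Bottom-up} (BU) starts at $S=\N$. A step picks $j\in\partial^{\rm in}S$ minimizing $\lambda_j^S$, outputs this value for state $j$, and removes $j$ from $S$.
\end{itemize}
Ties may allow several runs. Call a run \emph{monotone} if its outputs are nonincreasing (for TD) or nondecreasing (for BU).

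\begin{definition}
The project is \emph{PCL$(\F)$-indexable} if (i) $g^S>0$ for every $S\in\F$, and (ii) TD or BU has a monotone run.
\end{definition}

\begin{theorem}
\label{t:index}
Let the project be PCL$(\F)$-indexable.
\begin{itemize}
\item[\textup{(a)}] It is $\F$-indexable, and every monotone run of either algorithm outputs its Whittle index.
\item[\textup{(b)}] Both algorithms have monotone runs. All their runs are monotone if the index values are distinct, or if $\F$ is closed under unions and intersections.
\end{itemize}
\end{theorem}

The last condition holds for $\F=2^{\N}$ and for nested families such as threshold policies. The statement in~\cite{fp} does not mention ties. Example~\ref{x:ties} below shows that for general $\F$ they cannot be broken arbitrarily.

\section{A Direct Proof of Indexability}
\label{s:index}

Let $B^a\triangleq I-\Psi^a$, and associate with a vector $v$ its \emph{residuals}
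\begin{equation}
\label{e:res}
x\triangleq B^0v-c^0,\qquad y\triangleq c^1-B^1v.
\end{equation}
Equations \eqref{e:opt} say that $\max(-x_i,y_i)=0$ for all $i$. Equations \eqref{e:eval} say that $y$ vanishes on $S$ and $x$ vanishes off $S$. The residuals $x^S,y^S$ of $V^S(\lambda)$ add up to $d^S$, so
\begin{equation}
\label{e:comp}
(x_i^S,y_i^S)=(d_i^S,0)\quad(i\in S),\qquad (x_i^S,y_i^S)=(0,d_i^S)\quad(i\notin S).
\end{equation}

\begin{lemma}
\label{l:chain}
Order the states as $j_1,\dots,j_n$, let $S_k\triangleq\{j_1,\dots,j_k\}$, and suppose that $g^{S_k}>0$ for $0\le k\le n$. Put $\mu_k\triangleq\lambda_{j_k}^{S_{k-1}}$ for $1\le k\le n$.
\begin{itemize}
\item[\textup{(a)}] We also have $\mu_k=\lambda_{j_k}^{S_k}$.
\item[\textup{(b)}] If $\mu_1\ge\dots\ge\mu_n$, then the project is indexable with $\lambda_{j_k}^*=\mu_k$, and one of $S_0,\dots,S_n$ is optimal at each price.
\end{itemize}
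\end{lemma}

\begin{proof}
(a) At price $\mu_k$, both residuals of $V^{S_{k-1}}$ vanish in state $j_k$, by \eqref{e:comp}. This vector therefore solves the evaluation equations of $S_k$ too. By uniqueness,
\begin{equation}
\label{e:join}
V^{S_{k-1}}(\mu_k)=V^{S_k}(\mu_k),\qquad\text{and so}\qquad d^{S_{k-1}}(\mu_k)=d^{S_k}(\mu_k).
\end{equation}
In particular $d_{j_k}^{S_k}(\mu_k)=0$.

(b) Set $\mu_0=\infty$ and $\mu_{n+1}=-\infty$, and define
\[
D(\lambda)\triangleq d^{S_k}(\lambda)\qquad\text{for real }\lambda\in[\mu_{k+1},\mu_k],\quad 0\le k\le n.
\]
By \eqref{e:join} consecutive pieces agree where they meet, so $D$ is well defined and continuous, even if some intervals are single points. Each piece has slope $-g^{S_k}<0$, so every component of $D$ is strictly decreasing. Since $D_{j_l}(\mu_l)=0$,
\begin{equation}
\label{e:D}
\sgn D_{j_l}(\lambda)=\sgn(\mu_l-\lambda)\qquad(1\le l\le n,\ \lambda\in\mathbb{R}).
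\end{equation}
Thus, for $\lambda\in[\mu_{k+1},\mu_k]$, the vector $d^{S_k}(\lambda)$ is nonnegative on $S_k$ and nonpositive off $S_k$. By \eqref{e:comp}, $\max(-x_i^{S_k},y_i^{S_k})=0$ for all $i$, so $V^{S_k}(\lambda)=V^*(\lambda)$. Hence $D=\Delta$, and \eqref{e:D} is \eqref{e:sign}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:index}]
(a) A run of either algorithm traverses a chain $\emptyset=S_0\subset\dots\subset S_n=\N$ in $\F$. By Lemma~\ref{l:chain}(a), it outputs $\mu_k$ for state $j_k$ whichever its direction. If the run is monotone, Lemma~\ref{l:chain}(b) applies.

(b) Fix the chain of a monotone run. Call $S\in\F$ \emph{sorted} if $\lambda_i^*\ge\lambda_j^*$ whenever $i\in S$ and $j\notin S$. Given a sorted $S\ne\N$, let $k$ be least with $j_k\notin S$, so that $\mu_k$ is the largest index outside $S$. By \eqref{e:sign}, at price $\mu_k$ the actions of $S$ attain the maxima in \eqref{e:opt}. Hence $V^S(\mu_k)=V^*(\mu_k)$ and $d^S(\mu_k)=\Delta(\mu_k)$. As $g^S>0$, this gives
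\[
\sgn(\lambda_j^S-\mu_k)=\sgn(\lambda_j^*-\mu_k)\qquad(j\in\N).
\]
So, provided that $j_k\in\partial^{\rm out}S$, the choices open to TD at $S$ are exactly the states of index $\mu_k$ in $\partial^{\rm out}S$. Its output is then $\mu_k$, and its next set is sorted.

The proviso says that $S\cup\{j_k\}=S\cup S_k$ lies in $\F$. It holds for $S=S_{k-1}$, so the chain is a run of TD, and the only one if the index values are distinct. If $\F$ is closed under unions it holds for every sorted $S$, and then every run of TD is monotone. For BU, take the greatest $k$ with $j_k\in S$ and argue in the same way, using $S\setminus\{j_k\}=S\cap S_{k-1}$.
\end{proof}

\section{The Fast-Pivoting Algorithm as Gaussian Elimination}
\label{s:fp}

Algorithm~\ref{a:fp} is the fast-pivoting algorithm of~\cite{fp}, written with column vectors and updates in place. Its initial matrix $A$ is the transpose of the matrix called $\mathbf{A}^{\emptyset}$ there. It exists because $B^0$, the matrix of \eqref{e:eval} for $S=\emptyset$, is nonsingular.

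\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{The fast-pivoting algorithm (FP).}
\label{a:fp}
solve $AB^0=B^1$ for $A=(a_{il})$\;
$f:=r^1-Ar^0$;\quad $g:=q^1-Aq^0$;\quad $S:=\emptyset$\;
\For{$k:=1$ \KwTo $n$}{
 pick $j\in\partial^{\rm out}S$ maximizing $f_j/g_j$, and output this value for state $j$\;
 $S:=S\cup\{j\}$\;
 \For{$i\notin S$}{
  $t:=a_{ij}/a_{jj}$;\quad $f_i:=f_i-tf_j$;\quad $g_i:=g_i-tg_j$\;
  $a_{il}:=a_{il}-ta_{jl}$ for all $l\notin S$\;
 }
}
\end{algorithm}

\begin{theorem}
\label{t:fp}
Suppose that $g^S>0$ for every $S\in\F$. Then FP never divides by zero, and it has the same runs and outputs as TD. Its loop takes $(2/3)n^3+O(n^2)$ arithmetic operations. In particular, it computes the Whittle index of a PCL$(\F)$-indexable project, as described in Theorem~\ref{t:index}.
\end{theorem}

\begin{proof}
We claim that at the start of each step, for every price $\lambda$ and every $T\in\F$ containing the current set $S$,
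\begin{equation}
\label{e:inv}
\sum_{l\notin S}a_{il}\,x_l^T+y_i^T=f_i-\lambda g_i\qquad(i\notin S).
\end{equation}
For $S=\emptyset$ this is $Ax+y=c^1-Ac^0$, which follows from \eqref{e:res} and $AB^0=B^1$.

Assume \eqref{e:inv} and take $T=S$. By \eqref{e:comp} the left side is $d_i^S(\lambda)$. Hence $f_i=f_i^S$ and $g_i=g_i^S>0$ for all $i\notin S$, and FP has the same choices and output as TD. Let $j$ be the state picked.

Next take $T=S\cup\{j\}$ and $i=j$. By \eqref{e:comp} the equation becomes $a_{jj}x_j^T=f_j-\lambda g_j$. The right side is not identically zero in $\lambda$, so $a_{jj}\ne0$.

Finally, take any $T\in\F$ containing $S\cup\{j\}$. Then $y_j^T=0$. Subtracting $a_{ij}/a_{jj}$ times equation $j$ from equation $i$ therefore removes $x_j^T$ and leaves the term $y_i^T$ unchanged. The new coefficients are those computed by FP, so \eqref{e:inv} holds at the next step.

Step $k$ spends $2(n-k)^2$ operations on $A$ and $O(n)$ on the rest. Summing over $k$ gives $(2/3)n^3+O(n^2)$.
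\end{proof}

\subsection{Computing the Initial Matrix}
\label{s:init}

For numerical reasons, \cite{fp} writes the first line of FP differently. Fix a state $j^*$, and let $\widetilde B^a$ be $B^a$ with column $j^*$ replaced by $B^a\mathbf{1}/\alpha$. The system solved there is $A\widetilde B^0=\widetilde B^1$. Now $\widetilde B^a=B^aC$, where $C$ is the identity matrix with column $j^*$ replaced by $\mathbf{1}/\alpha$. Since $\det C=1/\alpha\neq0$, the two systems have the same solution.

\section{Extension to the Average Criterion}
\label{s:avg}

Let $\alpha=0$, so that $\Psi^a$ is the transition matrix $P^a$, and let the mean stage lengths $m_i^a$ be positive and finite. Following~\cite{fp}, assume that the transition matrix $P^S$ of each $S\in\F$ has a single recurrent class. The further assumption made there, that the project is communicating, will not be needed. The optimality equations are now
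\begin{equation}
\label{e:avg}
h_i=\max_{a\in\{0,1\}}(c^a-\rho\,m^a+P^ah)_i\quad(i\in\N),\qquad h_{j^*}=0.
\end{equation}
For any solution, $\rho$ is the optimal average net reward per unit time, and a stationary policy that attains the maxima is optimal (\cite{put}, Ch.~11). The marginal value of the active action is $\Delta=c^1-c^0-\rho(m^1-m^0)+(P^1-P^0)h$.

Let $\widetilde B^a$ be $I-P^a$ with column $j^*$ replaced by $m^a$. This is the limit as $\alpha\searrow0$ of the matrix in Section~\ref{s:init}. Let $v$ be $h$ with entry $j^*$ replaced by $\rho$, so that
\[
\widetilde B^av=(I-P^a)h+\rho\,m^a.
\]
We use $\widetilde B^a$ in place of $B^a$ in \eqref{e:res} and in FP. Then \eqref{e:avg} again reads $\max(-x_i,y_i)=0$, and $\Delta=x+y$.

For $S\in\F$, the evaluation equations ($y=0$ on $S$ and $x=0$ off $S$) again have a unique solution $V^S(\lambda)$. To see this, suppose that $(I-P^S)h+\rho\,m^S=0$, where $m^S$ lists the mean stage lengths under $S$. Multiplying by the stationary distribution gives $\rho=0$. Then $h=P^Sh$ is constant, and hence zero. Define $d^S=f^S-\lambda g^S$ as $x^S+y^S$. Since the system is nonsingular, $f^S$ and $g^S$ are the limits of the discounted metrics.

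\begin{theorem}
Theorems~\ref{t:index} and~\ref{t:fp} hold under the average criterion. In Theorem~\ref{t:index}, $\Delta$ refers to the unique solution of \eqref{e:avg} that is continuous in $\lambda$. Unless $\lambda$ is an index value, \eqref{e:avg} has no other solution at price $\lambda$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{t:fp} is unchanged. For a monotone run, the proof of Lemma~\ref{l:chain} shows that the pieces $V^{S_k}(\lambda)$ form a continuous solution of \eqref{e:avg} that satisfies \eqref{e:sign}. With this solution in the role of $V^*$, the proof of Theorem~\ref{t:index} is unchanged too. It remains to prove the last sentence, which also implies that there is only one continuous solution.

Let $\mu_{k+1}<\lambda<\mu_k$ and $S=S_k$. Let $(h,\rho)$ be the solution just constructed. Any solution has the same $\rho$; write it as $(h+w,\rho)$. Using the actions of $S$ in \eqref{e:avg} gives $w\ge P^Sw$, so the set where $w$ is smallest is closed under $P^S$.

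Now let $w$ be largest at $i$, and let $a$ attain the maximum in \eqref{e:avg} for $h+w$ in state $i$. Then $w_i\le(P^aw)_i$. As $\Delta_i(\lambda)\ne0$, this inequality is strict unless $a$ is the action of $S$. By the choice of $i$ it cannot be strict, so the set where $w$ is largest is also closed under $P^S$. Both sets contain the recurrent class. Hence $w$ is constant, and $w_{j^*}=0$ gives $w=0$.
\end{proof}

\section{Discussion}
\label{s:disc}

Lemma~\ref{l:chain} takes the place of the conservation-law theory that~\cite{fp} quotes. Those laws compare a candidate policy with every other policy, whereas the lemma looks only at the $n+1$ policies of one chain. It needs $g^S>0$ only on that chain, and it does not use the greedy choice.

The order of the argument is what makes it shorter than path-following. In (\cite{ggk}, Theorem~1), optimality and uniqueness of the optimal policy are carried by induction from one breakpoint to the next. But \eqref{e:join} holds whether or not the policies are optimal. Under the PCL conditions we can thus build $D$ first, read all its signs from monotonicity, and use the optimality equations once. Equal index values need no separate case in the lemma.

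Likewise, \eqref{e:inv} takes the place of the linear program, reduced costs and tableaux of~\cite{fp}, and of the Sherman--Morrison updates of~\cite{am,ggk}. No formula for the intermediate matrices is needed. Three choices of $T$ in this one identity give the metrics, the nonzero pivot and the update.

We close with the example on ties.

\begin{example}
\label{x:ties}
Take a discrete-time project on $\N=\{1,2,3,4\}$ with discount factor $1/2$, $q_i^a=a$, $r^0=0$ and $r^1=(1,1,1,0)^{\mathsf T}$. The active action moves state 2 to state 4, and otherwise the state never changes. Let $\F$ consist of the sets in the two chains
\[
\emptyset,\ \{1\},\ \{1,2\},\ \{1,2,3\},\ \N\qquad\text{and}\qquad\emptyset,\ \{3\},\ \{3,4\},\ \{2,3,4\},\ \N.
\]
For $i\ne2$ we have $(f_i^S,g_i^S)=(r_i^1,1)$. If $2\notin S$, then $(f_2^S,g_2^S)$ is $(1,2)$ when $4\in S$ and $(1,1)$ otherwise. If $2\in S$, these pairs are halved. So $g^S>0$ for every $S$.

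The only run of BU removes $4,3,2,1$ and outputs $0,1,1,1$. The project is therefore PCL$(\F)$-indexable, with $\lambda_2^*=1$. TD begins with a tie between states 1 and 3. If it picks 3, it must continue with 4 and then 2, and it outputs $\lambda_2^{\{3,4\}}=1/2\ne\lambda_2^*$. By Theorem~\ref{t:index}(a), a failure of this kind always shows up as a run that is not monotone.
\end{example}

\section{Conclusions}
\label{s:concl}

We have reproved the main result of~\cite{fp} from the evaluation and optimality equations alone.
\begin{itemize}
\item[-] The PCL conditions imply indexability because the marginal values along a monotone run join into one strictly decreasing function of the price.
\item[-] Fast pivoting is Gaussian elimination on $Ax+y=c^1-Ac^0$, which accounts for both its correctness and its operation count.
\item[-] Both arguments extend to the average criterion once one column of each $B^a$ is replaced.
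\item[-] Ties may be broken freely if $\F$ is closed under unions and intersections, but not in general.
\end{itemize}

\end{document}
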